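# How Far Can Fine-Tuning Debias Constrained Decoding? Sharp Capacity Trade-offs on Gaussian Catalogs

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained decoding makes a language model name an item of a catalog, but it distorts the model's distribution. The DISC algorithm of Ye et al. (2025) removes the distortion with about $1/(1-p_b)$ decoding passes, where $p_b$ is the model's probability of an invalid output. Fine-tuning and better identifiers can lower this cost. We determine how far, for a catalog of $N$ Gaussian items and a prompt that has squared correlation $\eta$ with the item sought. Identifiers may depend arbitrarily on the catalog. The model is arbitrary, except that it retains at most $(\beta+o(1))\ln N$ nats per item. For a target accuracy $\alpha$, put

$$\Delta=\max\Big\{0,\ \frac{1-\eta}{\eta}-\frac{\beta}{\alpha}\Big\}.$$

We prove that the valid mass $1-p_b$ cannot be kept above $N^{-\Delta+o(1)}$ on the correctly answered prompts. If vocabulary size and identifier length are $N^{o(1)}$, every sampling or best-first decoder needs a budget of $N^{\eta\Delta-o(1)}$. Under the same conditions and for $\alpha=1$, a budget of $N^\kappa$ leaves an expected KL bias of at least $(\eta\Delta-\kappa-o(1))\ln N$. In dimension at least $\ln^2N$, one explicit construction, decoded by unmodified DISC, attains all three bounds.

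## 1 INTRODUCTION

In generative retrieval, a language model answers a prompt by writing the identifier of an entity, document or product (De Cao et al., 2021; Rajput et al., 2023). Constrained decoding keeps the answer inside the set $\mathcal S$ of identifiers by masking invalid tokens. Its output does not, in general, follow the model's distribution conditioned on $\mathcal S$.

Ye et al. (2025) analyze this bias in terms of the invalid probability $p_b$. They exhibit a model and a set on which the bias is $\Omega(\ln\frac1{1-p_b})$. They also introduce DISC, which removes it with $O(\frac1{1-p_b})$ expected passes. They suggest fine-tuning on $\mathcal S$ as a way to improve the guarantee, and they argue informally that the problem persists whatever the identifiers and the model.

These two remarks leave a question open. The designer of a retrieval system chooses both the identifiers and the model, so a lower bound for one hard pair does not limit the designer. A model that memorizes the whole catalog can have $p_b=0$. How much can a model achieve if it memorizes only part of it?

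We answer this question for the standard Gaussian model of similarity search. The optimal exponents depend on the *capacity deficit* $\Delta$ defined in the abstract.

| Quantity | Optimum over identifiers and models | Scope of the impossibility result |
|---|---|---|
| Valid mass $1-p_b$ at accuracy $\alpha$ | $N^{-\Delta+o(1)}$ | any vocabulary and length |
| Decoding budget at accuracy $\alpha$ | $N^{\eta\Delta+o(1)}$ | vocabulary and length $N^{o(1)}$; sampling and best-first decoders |
| Expected KL bias at budget $N^\kappa$, for $\alpha=1$ | $((\eta\Delta-\kappa)_++o(1))\ln N$ | as in the previous row |

The impossibility results hold in every dimension and place no limit on the model's computation. The matching construction needs dimension at least $\ln^2N$.

The main obstacle is that the constraint set is itself a memory. Identifiers chosen after seeing the catalog can encode far more than the model does, and the masks reveal some of this during decoding. We show that the part of the trie that steers a pass carries only $O(1)$ nats per item. For the bound on $p_b$, we charge separately for the identifiers that the model generates often and those that it generates rarely.

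Our contributions are the following. (1) We bound accuracy and bias for all catalog-dependent identifiers and all fine-tuning procedures of a given capacity, within the scope above (Theorem 2.1). (2) We bound how far fine-tuning can reduce $p_b$ (Theorem 2.3). (3) We construct a system that meets these bounds simultaneously (Theorem 3.1). On it, about $(1-p_b)^{-\eta}$ passes of DISC suffice, which is polynomially fewer than the known guarantee requires when $\Delta>0$.

## 2 PROBLEM DEFINITION

This section defines the task, the systems and the decoders, and then states the lower bounds. All proofs are in the appendix.

### 2.1 Notations and Background

Information is measured in nats, $z_+=\max\{z,0\}$, and all maps are measurable. Asymptotic notation refers to $N\to\infty$ with $\eta$, $\alpha$ and all exponents fixed. The dimension $d$ may depend on $N$.

**Retrieval task.** Fix $\rho\in(0,1)$ and put

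$$\eta=\rho^2,\qquad \beta^*=\frac{1-\eta}{\eta}.$$

The catalog $X=(X_1,\dots,X_N)$ consists of independent draws from the standard Gaussian measure $\gamma$ on $\mathbb R^d$. The prompt is

$$Y=\rho X_J+\sqrt{1-\eta}\,W,$$

where $J$ is uniform on $\{1,\dots,N\}$ and $W\sim\gamma$. The variables $J$ and $W$ are independent of each other, of the catalog and of training.

**Systems.** A *system* is a possibly randomized procedure that reads $X$ and produces two things.

- Distinct identifiers $s_1,\dots,s_N$, which form the set $\mathcal S$. They use a vocabulary of size $V$ and have length at most $\ell$. Each ends with a token EOK that occurs nowhere else in it.
- Parameters $\theta$, which specify an autoregressive model $P_L(\cdot\mid y)$ for every prompt $y$.

Let $b=I(\theta;X)/N$. The system has *capacity $\beta$* if $b\le(\beta+o(1))\ln N$. For example, a model stored in $B$ bits has $b\le B\ln2/N$. The identifiers are not charged to the capacity. The system is *compact* if $\ell V=N^{o(1)}$.

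As in Ye et al. (2025), we write $1-p_b=P_L(\mathcal S\mid Y)$, which we assume is positive. The unbiased target is $P_{\mathcal S}(s)=P_L(s\mid Y)/(1-p_b)$ for $s\in\mathcal S$. The *accuracy* of an output law $Q$ is $\mathbb E\,Q(s_J)$, where the expectation is over the catalog, the training and the prompt.

**Constrained decoding and DISC.** A string is *valid* if it is a prefix of an identifier. The *mask* at a prefix is the set of tokens that keep it valid. Constrained decoding renormalizes the model on the mask at each step. We denote its output law by $P^{\rm CD}$. The score of a sequence is $x(s)=P_L(s\mid Y)/P^{\rm CD}(s)\le1$.

DISC with cap $K$ draws up to $K$ sequences from $P^{\rm CD}$, accepts each with probability equal to its score, and stops at the first acceptance. If all are rejected, it draws $K$ more and picks one with probability proportional to its score. We denote its output law by $P^K_{\rm IS}$.

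**Decoders.** Let $\omega$ be an independent random seed. A *decoder with budget $K$* is an algorithm of one of two kinds.

- A *sampling decoder* makes at most $K$ passes. A pass starts at the empty prefix and repeatedly appends a valid token or gives up. Each choice is any function of $\theta$, $Y$, $\omega$, the index of the pass, and the masks seen in that pass.
- A *best-first decoder* keeps a frontier of valid prefixes, initially the empty prefix. At most $K$ times, it removes the prefix of highest priority and inserts its valid children. The priority of a prefix is any function of $\theta$, $Y$, $\omega$, the prefix, and the masks at its proper prefixes. Ties are broken lexicographically.

In both cases an arbitrary rule, which may inspect the entire catalog, decides when to stop. The rule then returns an identifier that was completed or removed, or it reports failure.

Constrained decoding has budget 1, and DISC with cap $K$ has budget $2K$. Rejection sampling and independent Metropolis–Hastings are also sampling decoders. A pass may ignore part of a mask, so verifying only the top tokens, as in the PPV routine of Ye et al., is allowed. Uniform-cost search is a best-first decoder.

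### 2.2 Bias That Survives Fine-Tuning

**Theorem 2.1.** *Consider a compact system of capacity $\beta$, in any dimension. Let $Q$ be the output law of a decoder with budget $K\le N^{\kappa+o(1)}$, where $0\le\kappa<1-\eta$.*

*(a) The accuracy satisfies*

$$\mathbb E\,Q(s_J)\le\frac{\eta\beta}{1-\eta-\kappa}+o(1).$$

*(b) If $P_{\mathcal S}$ has accuracy at least $\alpha-o(1)$, then*

$$\mathbb E\,\mathrm{KL}(P_{\mathcal S}\,\|\,Q)\ge\big(\alpha(1-\eta-\kappa)-\eta\beta-o(1)\big)\ln N.$$

By part (a), accuracy $\alpha$ requires $\kappa\ge\eta\Delta$. By part (b), every compact system with $\beta<\beta^*$ whose unbiased target has accuracy $1-o(1)$ suffers bias $\Omega(\ln N)$ under constrained decoding. Some accuracy condition is necessary in (b), since a model that ignores the prompt can be unbiased.

A related bound holds for finite $N$ and beyond the Gaussian task.

**Proposition 2.2.** *Let the items be i.i.d. from any law, and let $Y$ be obtained from $X_J$ through any channel. Suppose that $I(U;Y)\le\eta\,I(U;X_J)$ for every Markov chain $U-X_J-Y$. Then every system and every decoder with budget $K$ satisfy*

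$$\mathbb E\ln\frac1{Q(s_J)}\ \ge\ (1-\eta)\ln\frac N{\ell V}-\eta\,(b+\ln3)-\ln K.$$

The Gaussian task satisfies this strong data processing hypothesis with $\eta=\rho^2$ (Polyanskiy and Wu, 2025, Chapter 33). As an example, take $N=10^9$, $V=256$, $\ell=8$, $\eta=1/2$ and $b=1$. The bound for one pass is then about $5.5$ nats of expected log-loss, whatever the identifiers and the training.

### 2.3 Invalid Mass That Survives Fine-Tuning

The next theorem concerns $p_b$ itself. It involves no decoder and does not require compactness.

**Theorem 2.3.** *Every system of capacity $\beta$, in any dimension and with any $V$ and $\ell$, satisfies*

$$\mathbb E\Big[P_{\mathcal S}(s_J)\,\mathbf 1\{1-p_b\ge N^{-\zeta}\}\Big]\le\frac{\beta}{\beta^*-\zeta}+o(1)\qquad\text{for each }0\le\zeta<\beta^*.$$

The left side is the probability that an unbiased sample is correct and the valid mass is at least $N^{-\zeta}$. It can reach $\alpha$ only if $\zeta\ge\Delta$.

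In particular, suppose that $P_{\mathcal S}$ has accuracy $1-o(1)$. For every $\zeta$ with $0\le\zeta<\beta^*-\beta$, the valid mass is then below $N^{-\zeta}$ with probability bounded away from zero. The exact version of DISC ($K=\infty$) therefore makes at least $N^{\beta^*-\beta-o(1)}$ passes on average.

## 3 METHOD

This section constructs a system that meets the bounds of Theorems 2.1 and 2.3.

### 3.1 Prefix Memorization

Each token records the position of the largest coordinate in a block of the item, as in winner-take-all hashing (Yagnik et al., 2011). The model memorizes the beginnings of the identifiers and predicts the remaining tokens from the prompt. It stores the beginnings as an unordered set, which saves about $\ln N$ nats per item.

Let $v=\lceil\ln N\rceil$ and split the coordinates into blocks of size $v$. Write $x_{t,a}$ for coordinate $a$ of block $t$. With $\tau=\rho\sqrt{2\ln v}$, define

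$$\varphi_t(x)=\arg\max_a x_{t,a},\qquad w_t(a\mid y)=\frac1{2v}+\frac12\cdot\frac{e^{\tau y_{t,a}}}{\sum_{a'}e^{\tau y_{t,a'}}}.$$

For a string $u$ over $\{1,\dots,v\}$, put $\Lambda(u\mid y)=\prod_{t\le|u|}v\,w_t(u_t\mid y)$.

> **Algorithm 1: Prefix memorization**
>
> **Input:** catalog $X$, accuracy $\alpha$, deficit $\Delta$, slack $\delta\in(0,1)$.
>
> 1. Set $n_1=\lceil(1/\eta-\Delta+\delta)\log_vN\rceil$ and $n_2=\lceil(1/\eta+\delta)\log_vN\rceil$.
> 2. Give item $i$ the code $c_i=(\varphi_1(X_i),\dots,\varphi_{n_2}(X_i))$. Let $u_i$ be its first $n_1$ tokens.
> 3. If no earlier item has code $c_i$, let $s_i$ be $c_i$ followed by EOK. Otherwise, insert before EOK a tag of $\lceil\log_vN\rceil$ tokens that encodes $i$.
> 4. Let $\theta$ be the set $\mathcal U=\{u_i:i\le\lceil\alpha N\rceil\}$.
> 5. On prompt $y$, the model draws its first $n_1$ tokens as a string $u\in\mathcal U$, with probability proportional to $\Lambda(u\mid y)$. It draws token $t$ from $w_t(\cdot\mid y)$ for $n_1<t\le n_2$, and then emits EOK.

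Step 5 defines an autoregressive model through its conditional distributions. DISC is run with full masks, which have only $v+1$ entries.

### 3.2 Theoretical Analysis

**Theorem 3.1.** *Let $\alpha\in(0,1]$, $\beta\ge0$, $\Delta=(\beta^*-\beta/\alpha)_+$ and $d\ge\ln^2N$. If $\delta\to0$ slowly enough, Algorithm 1 is a compact system of capacity $\beta$. On an event of probability at least $\alpha-o(1)$, the following hold.*

*(a) $P_{\mathcal S}(s_J)=1-o(1)$ and $1-p_b\ge N^{-\Delta-o(1)}$.*

*(b) $P^{\rm CD}(s_J)\ge\frac12N^{-\eta\Delta}$. If $\Delta=0$, then $P^{\rm CD}(s_J)=1-o(1)$.*

*(c) For $K=\lceil N^{\eta\Delta}\ln N\rceil$, we have $P^K_{\rm IS}(s_J)=1-o(1)$ and $\mathrm{KL}(P_{\mathcal S}\|P^K_{\rm IS})=o(1)$.*

*Moreover, if $\alpha=1$ and $K=\lceil N^\kappa\rceil$ with $\kappa\ge0$, then*

$$\mathbb E\,\mathrm{KL}(P_{\mathcal S}\,\|\,P^K_{\rm IS})\le\big((\eta\Delta-\kappa)_++o(1)\big)\ln N.$$

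*The same bound with $\kappa=0$ holds for $P^{\rm CD}$.*

Together with Section 2, this proves the table in the introduction. For compact systems with $d\ge\ln^2N$, it has three further consequences.

**The value of fine-tuning.** Take $\alpha=1$. To leading order, each nat stored per item lowers $\ln\frac1{1-p_b}$ by one nat and lowers the bias of constrained decoding by $\eta$ nats. Both exponents reach zero at $\beta^*\ln N$ nats per item.

**The value of resampling.** For $\kappa<1-\eta$, the best limiting accuracy at budget $N^{\kappa+o(1)}$ is exactly

$$\min\Big\{1,\ \frac{\eta\beta}{1-\eta-\kappa}\Big\},$$

and DISC attains it. At $\kappa=0$ this equals $\min\{1,\beta/\beta^*\}$, which a single pass attains by part (b). A constant number of extra passes can help a given model, but it cannot raise the optimal limiting accuracy.

**The slack in the known guarantee.** When $p_b\to1$, the KL bound of Ye et al. (2025, Theorem 3.1) is small only once $K$ is at least of order $1/(1-p_b)$. By Theorem 2.3, that analysis cannot certify accuracy $\alpha$ with fewer than $N^{\Delta-o(1)}$ passes. The true optimum is $N^{\eta\Delta+o(1)}$.

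## 4 RELATED WORKS

**Constrained decoding.** Park et al. (2024) and Parys et al. (2025) correct the bias by adapting the proposal across passes. Block and Polyanskiy (2023), Shin et al. (2026) and Kurennoy et al. (2026) study how well one can select among independent draws from a given proposal. These works take the target and the proposal as given, whereas we optimize over the model and the identifiers that determine both.

**Generative retrieval.** Wu et al. (2025) prove a KL lower bound for a Bayes-optimal model that has not seen a randomly sampled corpus. They note that the gap disappears if the model learns that corpus. Our theorems quantify, on the Gaussian task, the range between these two situations.

**Near neighbor search.** At $\beta=0$, our budget exponent is $1-\rho^2$. This endpoint is not new: it is the near-linear-space exponent of Andoni et al. (2017), which they prove optimal for list-of-points data structures. Our use of hypercontractivity also comes from that literature (Panigrahy et al., 2010). Andoni and Razenshteyn (2016) treat data-dependent hash functions with descriptions of sublinear size. We allow an arbitrary assignment of identifiers and $\Theta(N\ln N)$ nats of side information, the scale at which our exponents change.

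**Storage and memorization.** Westover and O'Sullivan (2008) and Tuncel (2009) characterize the storage needed to identify noisy patterns, and Willems (2009) studies the search cost. Our threshold $\beta^*\ln N$ corresponds to their storage rate, which here is $\ln N/\eta$, less the $\ln N$ nats carried by an identifier. Measuring memorization by $I(\theta;X)$ and bounding it by strong data processing follows Brown et al. (2021) and Feldman et al. (2025). To our knowledge, the joint trade-off between capacity, budget and accuracy is new, as is the bound on $p_b$.

## 5 DISCUSSION & CONCLUSION

The matching bounds are asymptotic and concern Gaussian catalogs with one identifier per item. Algorithm 1 is an information-theoretic construction, and we do not claim that gradient training finds it.

Theorem 2.1 needs some restriction on the vocabulary. If a whole code is one token in a vocabulary of size $N^{O(1)}$, one masking step performs the exact conditioning. In particular, the theorem says little about the experiments of Ye et al., where $\ell V$ is not much smaller than $N$. Theorem 2.3 has no such restriction.

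Theorem 2.1 also does not cover decoders that pass arbitrary information between branches, and we make no claim for beam search or adaptive proposals. An unrestricted decoder can use the identifiers as a general data structure. McCauley (2024) shows that general data structures can beat the list-of-points exponent, so we do not expect the same formula for such decoders.

Within these limits, the capacity deficit $\Delta$ determines how far fine-tuning and identifier design can improve unbiased constrained decoding, and DISC already achieves the optimal budget exponent.

## A Proofs of Theorems

Throughout the appendix, $\lambda=\ln N$ and $N$ is large, except in the finite statements of Lemmas A.1–A.3 and Section A.4.

### A.1 Proof of Theorem 3.1

We first fix $\delta\in(0,1)$ and estimate the capacity and the probability of the target. We then let $\delta\to0$ and analyze DISC.

**Size and capacity.** We have $V=v+1$ and $\ell=O(\lambda)$, so the system is compact. It uses $n_2v=O(\lambda^2/\ln\lambda)\le d$ coordinates.

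Put $N_0=\lceil\alpha N\rceil$. Since $1/\eta-\Delta\ge1$, we have $v^{n_1}\ge N^{1+\delta}\ge N_0$. The set $\mathcal U$ therefore has at most $(e\,v^{n_1}/N_0)^{N_0}$ possible values, and

$$b\le\big(\alpha(\beta^*-\Delta+\delta)+o(1)\big)\lambda\le(\beta+\delta+o(1))\lambda.$$

Every $u\in\mathcal U$ extends to an identifier without a tag, and $w_t\ge1/(2v)$. Hence, for every catalog and prompt,

$$\ln\frac1{1-p_b}\le n_2\ln(2v)=O(\lambda).\tag{1}$$

Constrained decoding never meets a mask of probability zero. In the first $n_1$ steps the model proposes only valid tokens. In the following steps all $v$ tokens have positive probability, and EOK is valid after every valid code.

**Surprisal of the target.** Condition on $J=j\le N_0$. The variables $\xi_t=-\ln w_t(\varphi_t(X_j)\mid Y)$ are i.i.d. and lie in $[0,\ln 2v]$. The expected maximum of $v$ independent standard Gaussians is $(1-o(1))\sqrt{2\ln v}$. By Jensen's inequality,

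$$\begin{aligned}\mathbb E\,\xi_t&\le\ln2+\mathbb E\ln\sum_ae^{\tau Y_{t,a}}-\tau\,\mathbb E\,Y_{t,\varphi_t(X_j)}\\&\le\ln2+\ln v+\frac{\tau^2}2-(1-o(1))\,\tau\rho\sqrt{2\ln v}\\&=(1-\eta+o(1))\ln v.\end{aligned}$$

A sum of at most $n_2$ of these variables has variance at most $n_2\ln^2(2v)=o(\lambda^2)$. By Chebyshev's inequality, with probability $1-o(1)$,

$$\sum_{t\le n_1}\xi_t\le(1-\eta)\,n_1\ln v+o(\lambda),\qquad\sum_{n_1<t\le n_2}\xi_t\le(1-\eta)\Delta\lambda+o(\lambda).\tag{2}$$

Here we used $(n_2-n_1)\ln v=\Delta\lambda+o(\lambda)$. From now on we omit $Y$ from $\Lambda$. The bounds (2) imply

$$\Lambda(u_j)\ge N^{1-\eta\Delta+\eta\delta/2},\qquad\Lambda(c_j)\ge N^{1+\eta\delta/2}.\tag{3}$$

**The other items.** For $i\ne j$, the code $c_i$ is uniform and independent of $(X_j,Y)$. Thus $\mathbb E\Lambda(u_i)=\mathbb E\Lambda(c_i)=1$ and $\Pr[u_i=u_j]\le N^{-1-\delta}$. By Markov's inequality and a union bound, with probability $1-o(1)$,

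$$\sum_{i\ne j}\Lambda(u_i)\le N\lambda,\qquad\sum_{i\ne j}\Lambda(c_i)\le N\lambda,\qquad u_i\ne u_j\ \text{ for all }i\ne j.\tag{4}$$

Let $\mathcal E$ be the event that $J\le N_0$ and that (2) and (4) hold. It has probability at least $\alpha-o(1)$.

**Parts (a) and (b).** On $\mathcal E$, the identifier $s_j$ has no tag. An untagged identifier $s_i$ with $u_i\in\mathcal U$ has model probability proportional to $\Lambda(c_i)$. All other identifiers have probability zero. By (3) and (4),

$$P_{\mathcal S}(s_j)\ge\frac{\Lambda(c_j)}{\Lambda(c_j)+N\lambda}\ge1-\lambda^{-2}.\tag{5}$$

Masking has no effect in the first $n_1$ steps, and after $u_j$ every token is forced. Hence

$$P^{\rm CD}(s_j)=\frac{\Lambda(u_j)}{\sum_{u\in\mathcal U}\Lambda(u)}\ge\frac{\Lambda(u_j)}{\Lambda(u_j)+N\lambda}.$$

By (3), this is at least $\frac12N^{-\eta\Delta}$, and it is at least $1-\lambda^{-2}$ if $\Delta=0$. By (2),

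$$1-p_b\ge P_L(s_j\mid Y)=P^{\rm CD}(s_j)\exp\Big(-\sum_{n_1<t\le n_2}\xi_t\Big)\ge N^{-\Delta-o(1)}.$$

These estimates hold for every fixed $\delta$ once $N$ is large. They therefore remain true if $\delta\to0$ slowly enough, and the system then has capacity $\beta$.

**Output law of DISC.** One draw equals $s$ and is accepted with probability $P_L(s\mid Y)$. Thus, as in Ye et al. (2025),

$$P^K_{\rm IS}=(1-p_b^K)P_{\mathcal S}+p_b^KQ_K,$$

where $Q_K$ is the law of the final resampling step. Let $a_2,\dots,a_K$ be independent draws from $P^{\rm CD}$. Their scores have mean $1-p_b$. For $s$ in the support of $P_{\mathcal S}$, the usual Jensen bound for importance resampling gives

$$Q_K(s)=K\,P^{\rm CD}(s)\,\mathbb E\,\frac{x(s)}{x(s)+\sum_{k\ge2}x(a_k)}\ge\frac{K\,P_L(s\mid Y)}{x(s)+K(1-p_b)}.$$

The last expression is at most $P_{\mathcal S}(s)$, so it is also a lower bound on $P^K_{\rm IS}(s)$. Taking reciprocals,

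$$\frac1{P^K_{\rm IS}(s)}\le\frac1{P_{\mathcal S}(s)}+\frac1{K\,P^{\rm CD}(s)}.\tag{6}$$

With parts (a) and (b), this proves the first claim of (c).

**KL divergence.** By (6),

$$\mathrm{KL}(P_{\mathcal S}\|P^K_{\rm IS})\le\sum_sP_{\mathcal S}(s)\ln\Big(1+\frac{P_{\mathcal S}(s)}{K\,P^{\rm CD}(s)}\Big).\tag{7}$$

The right side with $K=1$ also bounds $\mathrm{KL}(P_{\mathcal S}\|P^{\rm CD})$. Since $P_{\mathcal S}(s)/P^{\rm CD}(s)\le1/(1-p_b)$, every logarithm in (7) is $O(\lambda)$ by (1).

On $\mathcal E$, the terms with $s\ne s_J$ contribute $O(1/\lambda)$ by (5). The term with $s=s_J$ is at most $\ln(1+2N^{\eta\Delta}/K)$. This proves the second claim of (c). If $\alpha=1$, the complement of $\mathcal E$ has probability $o(1)$ and contributes $o(\lambda)$ to the expectation. This proves the final statement. ∎

### A.2 Two Standard Tools

For $A\subseteq\mathbb R^d$ and $\varepsilon\in(0,1)$, let

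$$A^\varepsilon=\big\{x:\ \Pr[\rho x+\sqrt{1-\eta}\,W\in A]\ge\varepsilon\big\}.$$

This is the set of items whose prompt falls in $A$ with probability at least $\varepsilon$.

**Lemma A.1.** *For every $r\in(1,1/\eta)$ there is $C=C(\eta,r,\varepsilon)\ge1$, independent of $d$ and $A$, such that $\gamma(A^\varepsilon)\le C\,\gamma(A)^r$.*

*Proof.* Let $U_\rho f(x)=\mathbb E f(\rho x+\sqrt{1-\eta}\,W)$. Nelson's theorem (1973) states that $\|U_\rho f\|_{L^q(\gamma)}\le\|f\|_{L^p(\gamma)}$ when $q>1$ and $p=1+\eta(q-1)$. As $q$ ranges over $(1,\infty)$, the ratio $q/p$ ranges over $(1,1/\eta)$. Choose $q$ with $q/p=r$ and take $f=\mathbf 1_A$. Markov's inequality gives $\gamma(A^\varepsilon)\le\varepsilon^{-q}\gamma(A)^{r}$. ∎

**Lemma A.2.** *Let $\Theta$ be a random variable such that $J$ is independent of $(\Theta,X)$. Suppose that $\Theta$ determines a bounded function $f$ on $\mathbb R^d$ with $\int e^f\,d\gamma\le M$, where $M$ is deterministic. Then*

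$$\mathbb E f(X_J)\le \frac{I(\Theta;X)}N+\ln M.$$

*Proof.* Let $F=\sum_if(X_i)$. Under the product of the laws of $\Theta$ and $X$, the mean of $e^F$ is at most $M^N$. The Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^F$ gives $\mathbb EF\le I(\Theta;X)+N\ln M$. Finally, $\mathbb EF=N\,\mathbb Ef(X_J)$. ∎

### A.3 Proof of Theorem 2.1

The proof has two steps. We first show that a decoder must guess a small subtree containing the target while knowing little about the catalog beyond $\theta$. We then bound the quality of any such guess.

**Cutting the trie.** We split the trie into a top part and small bottom subtrees, a standard device for trees (Alstrup et al., 1998). Let $m=\ell V$ and assume $N>m$. Call a prefix *crowded* if more than $m$ identifiers extend it. A *gate* is a valid prefix that is not crowded but whose parent is crowded.

Each identifier $s_i$ passes through exactly one gate $G_i$. There are at most $N$ gates, and each serves at most $m$ items.

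**Lemma A.3.** *There is a variable $\Theta$, determined by $\theta$ and $\mathcal S$, with $I(\Theta;X)\le N(b+\ln3)$ and the following property. For every decoder with budget $K$, the variable $\Theta$ determines the set of gates and numbers $R(g\mid y)\ge0$ such that*

$$\sum_gR(g\mid y)\le1,\qquad Q(s_i)\le K\,R(G_i\mid Y)\quad\text{for all }i.$$

*Proof.* At each depth $0,\dots,\ell-1$ there are at most $N/m$ crowded prefixes, so there are at most $N/V$ in total. Visit them in breadth-first order. For each of the $V$ children of each one, record whether the child is invalid, a gate, or crowded.

The record $\mathcal T$ is a self-delimiting ternary string of length at most $N$, so it takes at most $3^N$ values. It determines the crowded prefixes, their masks and the gates. Set $\Theta=(\theta,\mathcal T)$. Then $I(\Theta;X)\le I(\theta;X)+N\ln3$.

We claim that $(\Theta,Y,\omega)$ determines a set $\mathcal K$ of at most $K$ gates that contains the gate of any returned identifier.

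For a sampling decoder, a pass sees only masks of crowded prefixes until it reaches a gate. Its gate, if it reaches one, is thus determined by $(\Theta,Y,\omega)$ and the index of the pass. Let $\mathcal K$ consist of these gates for passes $1,\dots,K$.

For a best-first decoder, the priorities of crowded prefixes and gates are determined by $(\Theta,Y,\omega)$. Removing a gate or one of its descendants never inserts a crowded prefix or a gate. Crowded prefixes and gates are therefore removed in the same relative order as in the search on the trie cut off at the gates. Let $\mathcal K$ consist of the first $K$ gates in that order, or all gates if there are fewer.

In both cases, set $R(g\mid y)=\Pr_\omega[g\in\mathcal K]/K$, where $\mathcal K$ is computed with prompt $y$. ∎

**Guessing the gate.** Define

$$\Phi=\big(1-\eta+\log_NR(G_J\mid Y)\big)_+.$$

**Lemma A.4.** *For a compact system of capacity $\beta$, we have $\mathbb E\,\Phi\le\eta\beta+o(1)$.*

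*Proof.* Fix $\varepsilon\in(0,1)$ and $r\in(1,1/\eta)$. Let $\mu_g=\int R(g\mid y)\,d\gamma(y)$, so that $\sum_g\mu_g\le1$. Call $g$ *popular* if $\mu_g>m/(\varepsilon N)$. There are at most $\varepsilon N/m$ popular gates, so $G_J$ is popular with probability at most $\varepsilon$.

For integers $0\le t\le\lceil\lambda\rceil$, define

$$A_{g,t}=\{y:R(g\mid y)\ge e^{-t}\},\qquad D_t=\bigcup_{g\text{ not popular}}A_{g,t}^\varepsilon.$$

These sets are determined by $\Theta$. If $g$ is not popular, Markov's inequality gives $\gamma(A_{g,t})\le e^tm/(\varepsilon N)$. By Lemma A.1,

$$\gamma(D_t)\le NC\Big(\frac{e^tm}{\varepsilon N}\Big)^r=e^{-h(t)},\qquad h(t):=(r-1)\lambda-rt-c_N,$$

where $c_N=\ln C+r\ln(m/\varepsilon)$. We have $c_N\ge0$, and $c_N=o(\lambda)$ by compactness.

Let $f(x)$ be the maximum of $0$ and of the numbers $h(t)$ with $x\in D_t$. Then $\int e^fd\gamma\le1+\sum_t\gamma(D_t)e^{h(t)}\le\lambda+3$. By Lemmas A.2 and A.3,

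$$\mathbb Ef(X_J)\le(\beta+o(1))\lambda.\tag{8}$$

Let $t^*=\lceil-\ln R(G_J\mid Y)\rceil$, which may be infinite. We claim that

$$f(X_J)\ge h(t^*)_+\quad\text{with probability at least }1-2\varepsilon.\tag{9}$$

To prove this, condition on everything except $W$, and suppose that $g=G_J$ is not popular. Let $t_0$ be the largest $t\in\{0,\dots,\lceil\lambda\rceil\}$ with $X_J\notin A^\varepsilon_{g,t}$, or $-1$ if there is none. There are three cases.

- The event $t^*\le t_0$ is empty if $t_0=-1$. Otherwise it is the event $Y\in A_{g,t_0}$, which has conditional probability less than $\varepsilon$.
- If $t_0<t^*\le\lceil\lambda\rceil$, then $X_J\in D_{t^*}$, so $f(X_J)\ge h(t^*)_+$.
- If $t^*>\lceil\lambda\rceil$, then $h(t^*)_+=0$.

This proves (9). Since $h(t^*)_+\le(r-1)\lambda$, the bounds (8) and (9) give

$$\mathbb E\,h(t^*)_+\le\big(\beta+2\varepsilon(r-1)+o(1)\big)\lambda.$$

Divide by $r\lambda$ and use $t^*\le1-\ln R(G_J\mid Y)$ to obtain

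$$\mathbb E\Big(1-\frac1r+\log_NR(G_J\mid Y)\Big)_+\le\frac\beta r+2\varepsilon+o(1).$$

Hence $\limsup\mathbb E\Phi\le\beta/r+2\varepsilon+(1/r-\eta)$. Let $\varepsilon\to0$ and $r\to1/\eta$. ∎

**Conclusion of the proof.** By Lemma A.3 and the definition of $\Phi$,

$$\log_N\frac1{Q(s_J)}\ge1-\eta-\kappa-\Phi-o(1),\tag{10}$$

where the $o(1)$ term is deterministic.

For (a), fix $\delta\in(0,1-\eta-\kappa)$. If $Q(s_J)\ge N^{-\delta}$, then (10) gives $\Phi\ge1-\eta-\kappa-\delta-o(1)$. By Markov's inequality and Lemma A.4,

$$\mathbb E\,Q(s_J)\le N^{-\delta}+\frac{\eta\beta}{1-\eta-\kappa-\delta}+o(1).$$

Letting $\delta\to0$ proves (a).

For (b), apply the data processing inequality to the event $\{s_J\}$. It gives

$$\mathrm{KL}(P_{\mathcal S}\|Q)\ge P_{\mathcal S}(s_J)\ln\frac1{Q(s_J)}-\ln2.$$

Insert (10), use $P_{\mathcal S}(s_J)\,\Phi\le\Phi$, take expectations, and apply Lemma A.4. ∎

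### A.4 Proof of Proposition 2.2

The bound is trivial if $N\le m=\ell V$. Otherwise we use Lemma A.3, whose proof does not involve the Gaussian law. Write $G=G_J$. By that lemma and Gibbs' inequality,

$$\ln K+\mathbb E\ln\frac1{Q(s_J)}\ge H(G\mid\Theta,Y)\ge H(G\mid\Theta)-I(G,\Theta;Y).$$

The variables $(G,\Theta)-X_J-Y$ form a Markov chain. Therefore

$$I(G,\Theta;Y)\le\eta\,I(G,\Theta;X_J)\le\eta\big(I(\Theta;X_J)+H(G\mid\Theta)\big).$$

The items are independent, and $J$ is independent of $(\Theta,X)$. Thus

$$I(\Theta;X_J)\le\frac1N\sum_iI(\Theta;X_i)\le\frac{I(\Theta;X)}N\le b+\ln3.$$

Finally, each gate equals $G$ with probability at most $m/N$ given $\Theta$, so $H(G\mid\Theta)\ge\ln(N/m)$. Combining these four bounds proves the proposition. ∎

### A.5 Proof of Theorem 2.3

We split the successful items into two groups. Items whose identifiers the model rarely generates lie in a small set determined by $\theta$. The remaining identifiers come from a short list, so they can be revealed at a limited cost in information. Once they are revealed, almost all of their items lie in an even smaller set, which pays for that cost.

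**Good items.** Put $z=N^{-\zeta}$. Fix $\varepsilon\in(0,1)$ and $r\in(1+\zeta,1/\eta)$. Let

$$\mathcal E=\{P_{\mathcal S}(s_J)\ge\varepsilon\ \text{ and }\ 1-p_b\ge z\}.$$

Call item $i$ *good* if $\mathcal E$ has probability at least $\varepsilon$ given $J=i$, the catalog, $\theta$ and the identifiers. The set of good items does not depend on $(J,W)$. The left side of the theorem is at most

$$\varepsilon+\Pr[\mathcal E]\le2\varepsilon+\Pr[J\text{ is good}].\tag{11}$$

For every string $s$ ending in EOK, let $\mu_s=\int P_L(s\mid y)\,d\gamma(y)$, so that $\sum_s\mu_s\le1$. Call $s$ *common* if $\mu_s>z/N$, and *rare* otherwise. The common strings are determined by $\theta$, and there are at most $N/z$ of them.

Let $a_1$ be the probability that $J$ is good and $s_J$ is rare. Let $a_2$ be the probability that $J$ is good and $s_J$ is common.

**Rare identifiers.** Define

$$A_s=\{y:P_L(s\mid y)\ge\varepsilon z\},\qquad D_1=\bigcup_{s\text{ rare}}A_s^\varepsilon.$$

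The union is over all rare strings, valid or not, so $D_1$ is determined by $\theta$. Markov's inequality gives $\gamma(A_s)\le\mu_s/(\varepsilon z)$. By Lemma A.1,

$$\gamma(D_1)\le C(\varepsilon z)^{-r}\sum_{s\text{ rare}}\mu_s^r\le C(\varepsilon z)^{-r}\Big(\frac zN\Big)^{r-1}=C\varepsilon^{-r}N^{-(r-1-\zeta)}.\tag{12}$$

On $\mathcal E$ we have $Y\in A_{s_J}$. Thus every good item with a rare identifier lies in $D_1$.

**Common identifiers.** Let $\mathcal S_0$ be the set of common identifiers of good items, and put $\Theta=(\theta,\mathcal S_0)$. To bound the entropy of $\mathcal S_0$, compare it with the random set that includes each common string independently with probability $z/(1+z)$. Gibbs' inequality gives

$$H(\mathcal S_0\mid\theta)\le\mathbb E|\mathcal S_0|\,\ln\frac1z+\frac Nz\ln(1+z)\le N(a_2\zeta\lambda+1).$$

Therefore

$$I(\Theta;X)/N\le b+a_2\zeta\lambda+1.\tag{13}$$

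For $s\in\mathcal S_0$, define

$$B_s=\{y:\ P_L(s\mid y)\ge\varepsilon P_L(\mathcal S_0\mid y)>0\}.$$

Each $y$ lies in at most $1/\varepsilon$ of these sets, so $\sum_s\gamma(B_s)\le1/\varepsilon$. Hence at most $\varepsilon N$ strings have $\gamma(B_s)>1/(\varepsilon^2N)$. Let $D_2$ be the union of $B_s^\varepsilon$ over the other strings of $\mathcal S_0$. This set is determined by $\Theta$. By Lemma A.1,

$$\gamma(D_2)\le NC(\varepsilon^2N)^{-r}=C\varepsilon^{-2r}N^{-(r-1)}.\tag{14}$$

Since $\mathcal S_0\subseteq\mathcal S$, the events $\mathcal E$ and $s_J\in\mathcal S_0$ together imply $Y\in B_{s_J}$. Thus all but at most $\varepsilon N$ of the good items with common identifiers lie in $D_2$.

**Combining the two groups.** Put $c=\ln(C\varepsilon^{-2r})$ and define

$$f(x)=\begin{cases}(r-1)\lambda-c,&x\in D_2,\\(r-1-\zeta)\lambda-c,&x\in D_1\setminus D_2,\\0,&\text{otherwise.}\end{cases}$$

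For large $N$ this function is nonnegative. By (12) and (14), $\int e^fd\gamma\le3$. Lemma A.2 and (13) now give

$$a_1\big((r-1-\zeta)\lambda-c\big)+(a_2-\varepsilon)\big((r-1)\lambda-c\big)\le\mathbb Ef(X_J)\le b+a_2\zeta\lambda+1+\ln3.$$

Move the term $a_2\zeta\lambda$ to the left and divide by $\lambda$:

$$(a_1+a_2)(r-1-\zeta)\le\beta+\varepsilon(r-1)+o(1).$$

Since $a_1+a_2=\Pr[J\text{ is good}]$, we can substitute this bound into (11). Letting $N\to\infty$, then $\varepsilon\to0$, and finally $r\to1/\eta=1+\beta^*$ proves the theorem. ∎
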